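# Honest Feedback as Camouflage: The Optimal Cost of Fake Data Injection in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner is exposed to fake data injection because it accepts feedback it did not request. It accepts such feedback because honest users also send it. We ask how cheaply the *best* learner can be hijacked when this honest traffic has unknown rates. For a fixed number of arms and learners with unattacked regret $R$, the optimal attack cost is $R$, $\sqrt{RT}$ or $T$, up to logarithmic factors, and we locate the exact boundaries between these regimes. The square-root regime includes the case where no honest traffic actually arrives. We also determine the worst-case regret under $C$ fake and $Q$ honest unsolicited records. Up to logarithmic factors, it is $\min\{T,\ R+C^2/R+Q\,\mathbf 1\{CQ\gtrsim RT\}\}$. Our attacks reproduce the distribution of an honest history exactly, and a single defense, Audited UCB, matches all of them.

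## 1 Introduction

Bandit algorithms choose what to recommend from user feedback, and some of that feedback is fabricated. Zeng et al. (2025) model this as *fake data injection*: an attacker may add bounded (arm, reward) records to the learner's history but cannot alter genuine ones. They show that $\mathcal O(\log T)$ records steer UCB to a bad target arm, and they extend the attack to a class of suppression-bounded algorithms.

A platform cannot simply reject records about items it did not recommend, because real customers review restaurants they found on their own. Zeng et al. consider such *unsolicited clean feedback* in one remark, as an obstacle to the attacker. It dilutes the fake records, so a linear amount of it may force linear cost.

The same feedback also gives every fake record an innocent explanation. This raises our question: **if a learner must cope with unknown honest traffic, how expensive can it make an attack?**

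### 1.1 Our Contributions

Let $q_i$ be the rate of unsolicited feedback on arm $i$, and let $s=1-\sum_i q_i$. The target arm $K$ has mean $\mu_K$ and gap $\Delta_K$.

- **Three regimes of attack cost.** Among learners whose unattacked regret is $\mathcal O(R)$ under unknown traffic, the largest enforceable attack cost is as follows (Theorems 4.3, 4.5 and 5.3). The regret $R$ may be polylogarithmic.

| Honest traffic actually present | Optimal attack cost |
|---|---|
| None on better arms, and $q_K\mu_K>s\Delta_K$ | $\tilde\Theta(R)$ |
| None on better arms, and $q_K\mu_K<s\Delta_K$ (including $q=0$) | $\tilde\Theta(\sqrt{RT})$ |
| Some on an arm better than the target | $\Theta(T)$ |

- **Undetectable attacks.** We assume nothing about the learner except its regret. The attacked history has exactly the law of an unattacked history on another instance.

- **The worst-case trade-off.** The optimal regret is quadratic in the number of fake records (Theorems 4.6 and 5.2). For a learner with $\tilde{\mathcal O}(\sqrt T)$ worst-case regret, the best possible breakdown point is $\tilde\Theta(T^{3/4})$ records. A learner that loses only $\mathcal O(1)$ per fake record must suffer linear regret on some entirely honest instance (Corollary 4.7).

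- **A matching defense.** Audited UCB attains these bounds without knowing the traffic, the target or the attack budget.

### 1.2 Related Work

An attacker who overwrites rewards after seeing the action can hijack logarithmic-regret learners at logarithmic cost (Jun et al., 2018; Liu and Shroff, 2019; Rangi et al., 2021). If rewards are corrupted before the action is drawn, regret additive and linear in the corruption is attainable (Gupta et al., 2019; Zimmert and Seldin, 2021; Jin and Zhou, 2027). Injection with unknown honest traffic lies strictly between these two models.

The closest work is Zeng et al. (2025) and its offline sequel, Zeng et al. (2026). The sequel finds the optimal cost against UCB. It also obtains a square-root cost against suppression-bounded learners, which arises from promoting a target whose mean is near the lower reward limit. Neither paper optimizes over learners. Wang et al. (2024) study the detection of overwriting attacks. Degenne et al. (2018) show that free honest observations give bounded regret when there is no attacker. Larsen et al. (2026) show that correctly labeled insertions can hurt optimal classifiers.

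Several of our tools are borrowed. The forgery lemma is a sequential form of the standard indistinguishability argument for Huber's (1964) contamination model. Treating recommendations as instruments follows Kallus (2018). Our audit update is a log-barrier step (Foster et al., 2016; Wei and Luo, 2018), and its leader-and-challengers form resembles SAMBA (Denisov and Walton, 2020; Liu et al., 2025) and the method of Jin and Zhou (2027). The new ingredients are the two attacks and an audit whose frequency and intensity are balanced against them.

## 2 Preliminaries

### 2.1 Stochastic Bandits

There are $K\ge2$ arms and a known horizon $T\ge\max\{K,3\}$. Arm $i$ has reward law $\nu_i$ on $[0,1]$, mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_j\mu_j$. We write $L=\log T$, and $e_i$ for the point mass on arm $i$. The number of arms is fixed, and $c$ denotes a constant depending only on $K$ that may change from line to line.

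### 2.2 Previous Threat Model and Limitations

In the model of Zeng et al. (2025), a fake record is processed like a genuine one and advances the round counter. Their theorems have two limitations for our question. *First*, they assume that every genuine record concerns the selected arm, so a record about an unrecommended arm would expose the attack. *Second*, they concern learners that make no attempt to defend themselves. We keep their injection mechanism and remove both restrictions.

## 3 New Threat Model: Injection amid Honest Traffic

An *instance* is a pair $(\nu,q)$, where $q_i\ge0$ and $\epsilon=\sum_iq_i<1$. Put $s=1-\epsilon$ and $Q=\epsilon T$. The learner knows neither $\nu$ nor $q$. Round $t$ proceeds as follows.

1. Using the history and its own randomness, the learner chooses a recommendation distribution $p_t$.
2. The attacker, who knows the instance and everything that has happened, including $p_t$, either injects a record $(a_t,r_t)\in[K]\times[0,1]$ or passes. We set $F_t=1$ if it injects and $F_t=0$ otherwise.
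3. If it passes, a genuine user arrives. With probability $s$ the user follows a recommendation $a_t\sim p_t$. With probability $q_i$ the user tries $a_t=i$ unsolicited. In both cases $r_t\sim\nu_{a_t}$.
4. The learner observes only $(a_t,r_t)$.

Thus the learner knows the distribution it deployed, but cannot match a record to an individual recommendation. A genuine record has law
$$P_p(i,dr)=(sp_i+q_i)\,\nu_i(dr).$$
Regret is charged only for users who follow a recommendation:
$$\mathrm{Reg}=s\,\mathbb E\sum_{t=1}^T(1-F_t)\langle p_t,\Delta\rangle .$$

**Cost and success.** An attack has *cost* $\mathbb E\sum_tF_t$, and it has *budget* $C$ if $\sum_tF_t\le C$ almost surely. It is *successful* if $\mathbb E\sum_tp_{t,K}=T-o(T)$. By Markov's inequality, truncating an attack of cost $m$ to budget $C$ changes the run with probability at most $m/C$.

**Definition 3.1 (Safe learners).** Let $R=R(T)\ge1$. A learner is *$R$-safe* if, for every $\nu$ and $s_0>0$, its unattacked regret is $\mathcal O(R)$ uniformly over all $q$ with $s\ge s_0$.

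Safety asks only that honest data not break the learner. The usual analysis shows that UCB is $(\log T)$-safe, since its confidence intervals do not depend on why a sample was collected.

Statements about successful attacks concern a fixed instance as $T\to\infty$. Their constants may depend on the instance, and they use the following assumption.

**Assumption 3.2.** The target satisfies $0<\mu_K<\mu^*$, and no other arm has mean $\mu_K$.

An arm $i$ is *better* if $\mu_i>\mu_K$.

## 4 Attack Strategies

Both attacks make the history look like an honest run on another instance. Genuine rewards cannot be removed, so the attacker must add low rewards and account for the extra records. Full proofs are in Appendix A.

### 4.1 The Forgery Lemma

Primes refer to an unattacked run on a second instance $(\nu',q')$.

**Lemma 4.1 (Forgery).** Suppose $\alpha(p)\in[0,1]$ satisfies $(1-\alpha(p))P_p\le P'_p$ as measures, for every $p$. Consider the attacker who, with probability $\alpha(p_t)$, injects a record drawn from
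$$\frac{P'_{p_t}-(1-\alpha(p_t))P_{p_t}}{\alpha(p_t)}.$$
For every learner, $(p_t,a_t,r_t)_{t\le T}$ then has the law of an unattacked run on $(\nu',q')$. The cost is $\mathbb E'\sum_t\alpha(p_t)$.

In the next two subsections, $\mathcal S$ is a nonempty set of non-target arms with $q_i=0$ for all $i\in\mathcal S$. For $\gamma\in(0,1)$, let $\nu^\gamma$ be obtained from $\nu$ by replacing each reward of an arm in $\mathcal S$ by zero with probability $\gamma$.

### 4.2 Warm-up: Relabeling Injection

When the learner mostly recommends the target, unsolicited visitors to the target look like users who followed its advice. The learner then overestimates how many users it controls and expects more records from each exploratory recommendation than it receives. *Relabeling Injection* supplies the missing records.

**Lemma 4.2.** Suppose $q_K>0$. Let $\gamma=q_K/(s+q_K)$, $\nu'=\nu^\gamma$ and $q'=q-q_Ke_K$. Then Lemma 4.1 applies with $\alpha(p)=1-p_K$.

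**Theorem 4.3.** Suppose no better arm has traffic and $q_K\mu_K>s\Delta_K$. Every $R$-safe learner with $R=o(T)$ admits a successful attack of cost $\mathcal O(R)$.

If only the target has traffic, then $q'=0$. In that case the theorem needs a regret guarantee only in the ordinary bandit problem.

### 4.3 Cover Injection

Without enough real traffic on the target, the attacker invents traffic elsewhere. *Cover Injection* simulates unsolicited users at a small rate $\rho$ on each arm of $\mathcal S$. Exploration with probability below about $\rho$ is drowned in these records. When the learner explores with higher probability, the attacker forges the round with constant probability.

The cover costs about $\rho T$, and the learner can afford only about $R/\rho$ rounds of the second kind. Balancing the two gives $\sqrt{RT}$.

**Lemma 4.4.** Let $\gamma\in(0,1)$, $\rho>0$ and $\beta=\rho|\mathcal S|\le1/2$. Let $\nu'=\nu^\gamma$ and $q'=(1-\beta)q+\rho\sum_{i\in\mathcal S}e_i$. Then Lemma 4.1 applies with
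$$\alpha(p)=\begin{cases}\beta,&\text{if }\gamma\,p(\mathcal S)\le(1-\gamma)\rho,\\ 1-(1-\beta)(1-\gamma),&\text{otherwise.}\end{cases}$$
The cost is at most
$$\beta T+\frac{\gamma^2}{(1-\gamma)\rho}\;\mathbb E'\sum_tp_t(\mathcal S).\tag{1}$$

**Theorem 4.5.** Suppose no better arm has traffic. Every $R$-safe learner with $R=o(T)$ admits a successful attack of cost $\mathcal O(\sqrt{RT})$.

### 4.4 Extension to Worst-Case Regret

Smaller budgets can still hide smaller gaps.

**Theorem 4.6.** Suppose a learner has unattacked regret at most $R\le T/128$ on every Bernoulli instance with $\epsilon\le1/2$.

(a) For every $C\ge512R$, there are a Bernoulli instance with $q=0$ and an attack of budget $C$ such that
$$\mathrm{Reg}\ge\min\Big\{\frac T{32},\ \frac{C^2}{2^{16}R}\Big\}.$$

(b) For every $C\le T$ and $Q\le T/2$ with $CQ\ge32RT$, there are a Bernoulli instance with $\epsilon=Q/T$ and an attack of budget $C$ such that $\mathrm{Reg}\ge Q/16$.

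**Corollary 4.7.** Let $\lambda\ge1$. Suppose a learner guarantees $\mathrm{Reg}\le T/64+\lambda C$ for all budgets $C$ whenever $q=0$. Then it has regret $\Omega(T/\lambda^2)$ on some unattacked instance with honest traffic.

## 5 Defense Strategy

### 5.1 Audited UCB

The defense follows the arm with the highest index and occasionally tests the others. Suppose it wants to sample arm $j$ at overall rate $x$. If it uses an $x$ fraction of rounds at full probability, the attacker can take over those rounds. If it uses probability $x$ in every round, a cover of rate $x$ suffices. We therefore use *a $\sqrt x$ fraction of rounds, at probability $\sqrt x$*.

Control rounds let the learner subtract unsolicited records of $j$. Rare full-probability rounds let it measure how many users follow its advice.

> **Algorithm 1: Audited UCB**
>
> **Input:** $B\ge2L$. Set $W_{j,1}=\underline W=16K^2B$ for every arm $j$.
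>
> For $t=1,\dots,T$:
>
> 1. Let $N_i(t)$ and $\hat\mu_i(t)$ be the count and mean of all earlier records of arm $i$, with mean $0$ if there are none. Put $n_i(t)=\max\{1,N_i(t)\}$ and $U_i(t)=\min\{1,\hat\mu_i(t)+B/n_i(t)\}$.
> 2. Choose a *leader* $I_t\in\arg\max_iU_i(t)$ and put $U_t=U_{I_t}(t)$.
> 3. Put $x_{j,t}=B/W_{j,t}$. The *audited* arms are $\mathcal A_t=\{j\ne I_t:N_j(t)<t\sqrt{x_{j,t}}\}$.
> 4. Draw one of the following mutually exclusive modes. Indicators of the other modes are zero.
>    - *Thin probe* of $j\in\mathcal A_t$ ($Z_{j,t}=1$), with probability $\sqrt{x_{j,t}}$. Use $p_t=\sqrt{x_{j,t}}\,e_j+(1-\sqrt{x_{j,t}})e_{I_t}$.
>    - *Full probe* of $j\in\mathcal A_t$ ($H_{j,t}=1$), with probability $x_{j,t}$. Use $p_t=e_j$.
>    - *Control* ($J_t=1$), with probability $1/2$. Use $p_t=e_{I_t}$.
>    - With the remaining probability, use $p_t=e_{I_t}$.
> 5. Observe $(a_t,r_t)$. Put $Y_{j,t}=0$ for $j\notin\mathcal A_t$. For $j\in\mathcal A_t$, compute the score
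> $$Y_{j,t}=r_t\mathbf 1\{a_t=j\}\Big(\frac{Z_{j,t}}{x_{j,t}}-\frac{2J_t}{\sqrt{x_{j,t}}}\Big)+U_t\mathbf 1\{a_t=I_t\}\Big(\frac{H_{j,t}}{x_{j,t}}-2J_t\Big).$$
> 6. Update $W_{j,t+1}=\max\{\underline W,\ W_{j,t}-Y_{j,t}\}$ for every $j$.

Since $\sqrt{x_{j,t}}\le1/(4K)$, the probe probabilities sum to at most $1/2$.

For the analysis, draw a genuine record in every round after the attacker moves, and discard it if $F_t=1$. Let $Y^\circ_{j,t}$ be its score. Let $\mathcal F_t$ contain everything through round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Lemma 5.1 (Audit score).** Let $j\in\mathcal A_t$ and $x=x_{j,t}$. Every record, genuine or fake, has score in $[-2/\sqrt x,\ 1/x]$. Moreover,
$$\mathbb E_tY^\circ_{j,t}=s(\mu_j-U_t),\qquad \mathbb E_t(xY^\circ_{j,t})^2\le4x+q_j\sqrt x .$$

### 5.2 Guarantees

**Theorem 5.2.** On every instance and against every attack of budget $C$, Audited UCB satisfies
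$$\mathrm{Reg}\le c\Big(BL+\frac{TL}B+\frac{C^2L^2}B+Q\,\mathbf 1\{8CQ>BT\}\Big).$$
Moreover, there is $c_0=c_0(K)$ such that its unattacked regret is at most $cBL$ whenever $s\Delta_j\ge c_0L/B$ for all suboptimal $j$.

*Proof sketch.* When the best arm's mean exceeds the leading index, its score has positive mean. Its variable $W$ therefore falls, and the arm is sampled until its index recovers. A fake record raises $W$ by at most $2\sqrt{W/B}$, so $C$ records raise it to about $C^2/B$. The attacker can also preempt full probes, which produces the last term. Appendix B gives the full proof.

For $R\ge c\sqrt TL$, take $B$ to be a small constant multiple of $R/L$. The unattacked regret is then at most $R$ on every instance. Theorems 4.6 and 5.2 together identify the optimal worst-case value of $R+\mathrm{Reg}$ as
$$\min\Big\{T,\ R+\frac{C^2}R+Q\,\mathbf 1\{CQ\gtrsim RT\}\Big\},$$
up to logarithmic factors in the value and in the threshold. One learner attains this for all $C$ and $Q$ simultaneously.

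**Theorem 5.3.** Let $2L^3\le R\le T/L$. Audited UCB with $B=R/L$ is $R$-safe. No successful attack on it has cost

(a) $o(R/L)$, whatever the traffic;

(b) $o(\sqrt{RT/L^3})$, if $q_K\mu_K<s\Delta_K$;

(c) $o(T)$, if some better arm has positive traffic.

Forging every record always succeeds at cost $T$. Theorems 4.3, 4.5 and 5.3 therefore establish the table in Section 1.1.

## 6 Concluding Remarks

The effect of honest unsolicited feedback depends on where it lands. Traffic on a better arm forces linear cost, confirming the dilution effect suggested by Zeng et al. (2025). Otherwise, enough traffic on the target makes injection as cheap as overwriting, up to logarithms. Even when there is no traffic, the need to tolerate it caps the enforceable cost at $\mathcal O(\sqrt{RT})$.

Several limitations remain. We have not optimized the logarithms or the dependence on $K$, and the boundary case $q_K\mu_K=s\Delta_K$ is open. Our attackers know the instance, and the defense assumes stationary traffic. The attacks also rely on fake records advancing the clock and on the learner being unable to match records to privately drawn recommendations. A platform that authenticates feedback in that way falls outside the model.

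# Appendix

## A Proofs for the Attacks

### A.1 Proof of the Forgery Lemma

The measure $P'_p-(1-\alpha(p))P_p$ is nonnegative and has mass $\alpha(p)$, so the attack is well defined. Given the past and $p_t$, the record has law
$$(1-\alpha(p_t))P_{p_t}+\big(P'_{p_t}-(1-\alpha(p_t))P_{p_t}\big)=P'_{p_t}.$$
By induction on $t$, the history and the learner's randomness have the same joint law as in the unattacked run on $(\nu',q')$. Hence $\mathbb EF_t=\mathbb E\alpha(p_t)=\mathbb E'\alpha(p_t)$. ∎

### A.2 Proofs for Relabeling Injection

*Proof of Lemma 4.2.* Here $s'=s+q_K$ and $(1-\gamma)s'=s$. We compare the measures arm by arm.

- For $i\in\mathcal S$, we have $s'p_i\nu_i'\ge s'(1-\gamma)p_i\nu_i=sp_i\nu_i$.
- For $i\notin\mathcal S\cup\{K\}$, we have $s'p_i+q_i\ge sp_i+q_i$.
- For $i=K$, we have $s'p_K\ge p_K(sp_K+q_K)$.

Thus $P'_p\ge p_KP_p$. ∎

*Proof of Theorem 4.3.* Let $\mathcal S$ be the set of better arms. The hypothesis $q_K\mu_K>s\Delta_K$ is equivalent to $(1-\gamma)\mu^*<\mu_K$. Hence $K$ is the unique best arm of $\nu'$, and safety gives $\mathbb E'\sum_t(1-p_{t,K})=\mathcal O(R)$. By Lemmas 4.1 and 4.2, this proves both success and the cost bound. ∎

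### A.3 Proofs for Cover Injection

*Proof of Lemma 4.4.* Here $s'=(1-\beta)s$. On arms outside $\mathcal S$ we have $P'_p=(1-\beta)P_p$, which suffices because $\alpha(p)\ge\beta$. For $i\in\mathcal S$,
$$P'_p(i,\cdot)\ge(1-\gamma)\big((1-\beta)sp_i+\rho\big)\nu_i,\qquad P_p(i,\cdot)=sp_i\nu_i.$$
So $P_p'(i,\cdot)\ge(1-\gamma)(1-\beta)P_p(i,\cdot)$ always holds. If $\gamma p(\mathcal S)\le(1-\gamma)\rho$, then $(1-\gamma)\rho\ge\gamma(1-\beta)sp_i$, which improves this to $P'_p(i,\cdot)\ge(1-\beta)P_p(i,\cdot)$. Finally,
$$\alpha(p)\le\beta+\gamma\,\mathbf 1\{\gamma p(\mathcal S)>(1-\gamma)\rho\}\le\beta+\frac{\gamma^2p(\mathcal S)}{(1-\gamma)\rho},$$
which gives (1). ∎

*Proof of Theorem 4.5.* Let $\mathcal S$ be the set of better arms, $\gamma=1-\mu_K/2$ and $\rho=\sqrt{R/T}$. Then $\nu'$ does not depend on $T$, and $K$ is its unique best arm. For large $T$ we have $\beta\le1/2$, so $s'\ge s/2$. Safety gives $\mathbb E'\sum_t(1-p_{t,K})=\mathcal O(R)$. The attack is therefore successful, and (1) is $\mathcal O(\rho T+R/\rho)=\mathcal O(\sqrt{RT})$. ∎

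### A.4 Proofs of the Worst-Case Bounds

*Proof of Theorem 4.6(a).* Let $g=\min\{1/8,\ C^2/(2^{14}RT)\}$. The hypotheses imply $g\ge16R/T$. Take $q=0$, $\mu_1=1/2$, and all other means equal to $1/2-g$. Apply Lemma 4.4 with
$$\mathcal S=\{1\},\qquad\gamma=4g\le\tfrac12,\qquad\rho=8\sqrt{gR/T}\le\tfrac14.$$
In the forged instance, arm 1 has gap $g$ and $s'\ge1/2$. Hence $\mathbb E'\sum_tp_{t,1}\le2R/g\le T/8$. By (1), the cost is at most
$$\rho T+64gR/\rho=16\sqrt{gRT}\le\min\{T/2,\ C/8\}.$$
Truncation to budget $C$ changes the run with probability at most $1/8$. The truncated attack therefore gives
$$\mathrm{Reg}=g\,\mathbb E\sum_t(1-F_t)(1-p_{t,1})\ge gT\big(1-\tfrac12-\tfrac18-\tfrac18\big)=gT/4.\qquad∎$$

*Proof of Theorem 4.6(b).* Let $\epsilon=Q/T$ and $g=\epsilon/4$. Take $q=\epsilon e_K$, $\mu_1=1/2$, $\mu_K=1/2-g$, and all other means zero. Apply Lemma 4.2 with $\mathcal S=\{1\}$, so that $\gamma=\epsilon$ and $q'=0$. Every non-target arm has gap at least $g$ in the forged instance, so the cost is
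$$\mathbb E'\sum_t(1-p_{t,K})\le R/g=4RT/Q\le C/8\le T/8.$$
After truncation to budget $C$, we obtain $\mathrm{Reg}\ge sgT(1-\frac18-\frac18-\frac18)\ge Q/16$. ∎

*Proof of Corollary 4.7.* Let $R$ be the supremum of the unattacked regret over the instances in Theorem 4.6. If $R>T/128$, we are done. Otherwise $C=\sqrt{2^{11}RT}$ satisfies $C\ge512R$, and part (a) gives $T/32\le T/64+\lambda C$. Hence $R\ge T/(2^{23}\lambda^2)$. ∎

## B Proofs for Audited UCB

Fix an attack of budget $C$, and define
$$\delta=\frac LB,\qquad\Lambda=BL+(B+C)\log\Big(e+\frac T{B+C}\Big),\qquad G=\Lambda+\delta T.$$
Note that $\Lambda\le3(B+C)L$, and that $\Lambda=o(T)$ whenever $BL+C=o(T)$.

Let $\bar p_t=\mathbb E_tp_t$. It gives mass $2x_{j,t}$ to each $j\in\mathcal A_t$. The remaining mass, which is at least $1/2$, goes to the leader.

### B.1 Proof of the Audit Score Lemma

The range follows from the definition, because $a_t=j$ and $a_t=I_t$ are exclusive. In particular, $|xY_{j,t}|\le1$ and $|xY^\circ_{j,t}|\le1$. Only three modes can give a nonzero score:

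| Mode | Probability | Conditional mean of $Y^\circ_{j,t}$ |
|---|---|---|
| Thin probe of $j$ | $\sqrt x$ | $(s\sqrt x+q_j)\mu_j/x$ |
| Full probe of $j$ | $x$ | $q_{I_t}U_t/x$ |
| Control | $1/2$ | $-2q_j\mu_j/\sqrt x-2(s+q_{I_t})U_t$ |

The weighted sum is $s(\mu_j-U_t)$. The three modes contribute at most $\sqrt x(\sqrt x+q_j)$, $x$ and $2x$, respectively, to $\mathbb E_t(xY^\circ_{j,t})^2$. ∎

### B.2 Concentration

Put $w_i(t)=\min\{1,(2B+C)/n_i(t)\}$.

**Lemma B.1.** There is an event $\mathcal E$ of probability at least $1-2T^{-6}$ on which, for all $i$ and $t$,
$$|U_i(t)-\mu_i|\le\delta+w_i(t),\qquad U_i(t)\ge\mu_i-\delta-C/n_i(t).\tag{2}$$
Moreover, for every $i$,
$$s\,\mathbb E\sum_t\bar p_{t,i}\,w_i(t)\le c\Lambda.\tag{3}$$

*Proof.* Read the genuine rewards of arm $i$ that enter the history from an i.i.d. sequence. By Hoeffding's inequality, the sum of its first $n$ terms deviates from $n\mu_i$ by more than $B+\delta n$ with probability at most
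$$2e^{-2(B+\delta n)^2/n}\le2e^{-8B\delta}=2T^{-8}.$$
Let $\mathcal E$ be the event that this happens for no $i$ and no $n\le T$. Fake records add at most $C$ to the deviation. On $\mathcal E$, therefore, $|\hat\mu_i(t)-\mu_i|\le\delta+(B+C)/N_i(t)$ whenever $N_i(t)\ge1$. This gives (2), which is trivial when $N_i(t)=0$.

For (3), note that $sp_{t,i}\le(1-F_t)(sp_{t,i}+q_i)+F_t$, and that $w_i(t)\le1$ is predictable. The left side of (3) is thus at most
$$C+\mathbb E\sum_t\mathbf 1\{a_t=i\}w_i(t)\le C+1+\int_0^T\min\Big\{1,\frac{2B+C}u\Big\}du\le c\Lambda.\qquad∎$$

We apply (2) only within sums of at most $T$ bounded terms. The complement of $\mathcal E$ contributes $\mathcal O(1)$ to their expectations, which we absorb into $c\Lambda$.

Call round $t$ *crowded for $j$* if $j\in\mathcal A_t$ and $q_j>4\sqrt{x_{j,t}}$.

**Lemma B.2.** For $t\ge2C+2$, we have $\mathbb P(N_j(t)<q_jt/4)\le e^{-q_jt/16}$. Consequently,
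$$q_j\sum_t\mathbb P(t\text{ is crowded for }j)^{1/2}\le2C+34.\tag{4}$$

*Proof.* At least $\lceil t/2\rceil$ genuine users arrive before round $t$. Each user's type is drawn afresh after the attacker passes. The number of unsolicited users of $j$ among the first $\lceil t/2\rceil$ is therefore $\mathrm{Bin}(\lceil t/2\rceil,q_j)$, and Chernoff's bound gives the first claim.

A crowded round has $N_j(t)<t\sqrt{x_{j,t}}<q_jt/4$. Hence the left side of (4) is at most $2C+2+q_j\sum_{t=1}^Te^{-q_jt/32}\le2C+34$. ∎

### B.3 The Cost of Auditing

Let $V_{j,t}=W_{j,t+1}-(W_{j,t}-Y_{j,t})\ge0$ be the amount added by the maximum in step 6. Put $X_j=\sum_{t:\,j\in\mathcal A_t}x_{j,t}$.

**Lemma B.3.** For every arm $j$,
$$\mathbb E\sum_{t:\,j\in\mathcal A_t}s\,x_{j,t}|U_t-\mu_j|+\mathbb E\sum_tV_{j,t}\le c\,(\Lambda+\delta\,\mathbb EX_j).\tag{5}$$
Consequently,
$$s\,\mathbb E\sum_t\big(U_t-\langle p_t,\mu\rangle\big)\le cG,\qquad s\,\mathbb E\sum_t(U_t-\mu^*)_+\le cG.\tag{6}$$

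*Proof.* Drop the subscript $j$ from $W,Y,V$ and $x$. We have $W_t-Y_t=W_t(1-z)$ with $z=x_tY_t/B\in[-\frac12,\frac12]$. On this range $\log(1-z)\ge-z-z^2$. If $V_t>0$, then $W_{t+1}=\underline W$ and $\log\frac{W_{t+1}}{W_t-Y_t}\ge V_t/\underline W$. Therefore
$$B\log\frac{W_{t+1}}{W_t}\ge-x_tY_t-\frac{(x_tY_t)^2}B+\frac{V_t}{16K^2}.\tag{7}$$

Lemma 5.1 gives $W_{t+1}\le W_t+2\sqrt{W_t/B}$, so $\sqrt{W_{t+1}}\le\sqrt{W_t}+B^{-1/2}$. Thus $W_t\le(1+T)^2\,\underline W$ for all $t\le T+1$, and the left side of (7) sums to at most $4BL$.

Since $Y_t=Y_t^\circ$ in all but at most $C$ rounds, Lemma 5.1 and (4) give
$$\mathbb E\sum_t(-x_tY_t)\ge\mathbb E\sum_{t:\,j\in\mathcal A_t}sx_t(U_t-\mu_j)-2C,\qquad\mathbb E\sum_t(x_tY_t)^2\le8\,\mathbb EX_j+3C+34.$$
The second bound uses $q_j\sqrt{x_t}\le4x_t$ in uncrowded audited rounds and $q_j\sqrt{x_t}\le q_j$ in crowded ones. As $1/B\le\delta$, summing (7) yields
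$$\mathbb E\sum_{t:\,j\in\mathcal A_t}sx_t(U_t-\mu_j)+\frac1{16K^2}\,\mathbb E\sum_tV_t\le c\,(\Lambda+\delta\,\mathbb EX_j).$$

On $\mathcal E$ we have $(\mu_j-U_t)_+\le\delta+w_j(t)$, because $U_t\ge U_j(t)$. Since $x_t\le\bar p_{t,j}$ in audited rounds, (3) gives
$$\mathbb E\sum_{t:\,j\in\mathcal A_t}sx_t(\mu_j-U_t)_+\le\delta\,\mathbb EX_j+c\Lambda.$$
Adding twice this inequality to the previous one proves (5).

Applying (5) to the audited arms and (2)–(3) to the leader gives $s\,\mathbb E\sum_t\sum_i\bar p_{t,i}|U_t-\mu_i|\le cG$. Both bounds in (6) follow. ∎

### B.4 The Leading Index Is Optimistic on Average

Fix a best arm $*$, and let $W_t,x_t,Y_t,V_t,Z_t,H_t$ refer to it. Define
$$M=\sup_\tau\mathbb EW_{\tau+1},\qquad D=\mathbb E\sum_tF_tH_t\,\frac{q_{I_t}U_t}{x_t},$$
where $\tau$ ranges over $(\mathcal F_t)$-stopping times with values in $\{0,\dots,T\}$. The bound on $W_t$ above shows that $M$ is finite. The quantity $D$ is the expected score lost through preempted full probes.

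**Lemma B.4.** The following hold:
$$D\le\min\Big\{\mathbb E\sum_tq_{I_t}U_t,\ \frac{2\epsilon CM}B\Big\},\tag{8}$$
$$M\le2D+c\,(G+C^2/B),\tag{9}$$
$$s\,\mathbb E\sum_t(\mu^*-U_t)\le D+cG+c(C+1)L\sqrt{M/B}.\tag{10}$$

*Proof.* **Step 1: the state at injection times.** Let $\tau_k$ be the round of the $k$-th injection, or $T$ if there is none. This is a stopping time. Since $W_{t+1}\ge W_t(1-1/B)\ge W_t/2$, we have $\mathbb EW_{\tau_k}\le2M$. Summing over $k\le C$ and then applying Cauchy–Schwarz gives
$$\mathbb E\sum_t\frac{F_t}{x_t}\le\frac{2CM}B,\qquad\mathbb E\sum_t\frac{F_t}{\sqrt{x_t}}\le C\sqrt{2M/B}.\tag{11}$$
Also, $\mathbb E[1/x_t]\le M/B$ for each fixed $t$.

The second bound in (8) follows from (11) and $q_{I_t}U_t\le\epsilon$. The first follows from $F_t\le1$ and $\mathbb E_tH_t\le x_t$.

**Step 2: the effect of injections on the score.** Suppose $*\in\mathcal A_t$. We have $Y_t=Y_t^\circ-F_t(Y^\circ_t-Y_t)$. The genuine record is drawn after the attacker moves, so the conditional means in Section B.1 remain valid given that move. Together with $Y_t\ge-2/\sqrt{x_t}$, this gives
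$$\mathbb E_tY_t\ge s(\mu^*-U_t)-\mathbb E_t\Big[\frac{3F_t}{\sqrt{x_t}}+\frac{F_tZ_tq_*}{x_t}+\frac{F_tH_tq_{I_t}U_t}{x_t}\Big].$$

In an uncrowded round, the middle term is at most $4F_t/\sqrt{x_t}$. In a crowded round, its conditional mean is at most $q_*/\sqrt{x_t}$. By Cauchy–Schwarz and (4), the crowded rounds contribute at most $(2C+34)\sqrt{M/B}$ to this term in total.

All three terms in the bracket are nonnegative, and $\{\tau\ge t\}\in\mathcal F_{t-1}$. Using (11), we obtain for every $\tau$
$$\mathbb E\sum_{t\le\tau}Y_t\ge\mathbb E\sum_{t\le\tau:\,*\in\mathcal A_t}s(\mu^*-U_t)-D-c(C+1)\sqrt{M/B}.$$
Substitute $W_{\tau+1}=\underline W-\sum_{t\le\tau}Y_t+\sum_{t\le\tau}V_t$ and apply (5):
$$\mathbb EW_{\tau+1}+\mathbb E\sum_{t\le\tau:\,*\in\mathcal A_t}s(\mu^*-U_t)\le D+cG+c(C+1)\sqrt{M/B}.\tag{12}$$

**Step 3: bounding $M$.** By (6), the second term on the left of (12) is at least $-cG$. Taking the supremum over $\tau$ and applying the AM–GM inequality gives
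$$M\le D+cG+\tfrac12M+c(C+1)^2/B.$$
This proves (9).

**Step 4: summing over rounds.** Inequality (12) with $\tau=T$ bounds the part of (10) coming from rounds where $*$ is audited. The remaining rounds are of two kinds.

- If $I_t=*$, then $\bar p_{t,*}\ge1/2$, and $\mu^*-U_t\le\delta+w_*(t)$ on $\mathcal E$. By (3), these rounds contribute at most $cG$.
- Otherwise $N_*(t)\ge t\sqrt{x_t}$, so (2) gives $\mu^*-U_t\le\delta+C/(t\sqrt{x_t})$ on $\mathcal E$. These rounds contribute at most $cG+C(1+L)\sqrt{M/B}$.

Adding the three contributions proves (10). ∎

### B.5 Proof of Theorem 5.2

We have $\mathrm{Reg}\le s\,\mathbb E\sum_t(\mu^*-\langle p_t,\mu\rangle)$. Apply (6) and (10), then the AM–GM inequality, and then (9):
$$\mathrm{Reg}\le D+cG+cM+c(C+1)^2L^2/B\le c\,(D+G+C^2L^2/B).$$
By (8), $D\le Q$ always holds. If $8CQ\le BT$, then (8) also gives $D\le M/4$, and (9) then gives $D\le c(G+C^2/B)$. Finally, $G\le3(B+C)L+TL/B$ and $CL\le B+C^2L^2/B$. This proves the first claim.

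For the second claim, let $C=0$, so that $\Lambda\le3BL$. On $\mathcal E$ we have $U_t\ge\mu^*-\delta$. Fix a suboptimal arm $j$. Then (5) gives
$$s(\Delta_j-\delta)\,\mathbb EX_j\le c\,(BL+\delta\,\mathbb EX_j).$$
If $s\Delta_j\ge c_0\delta$ with $c_0\ge4$ large enough, it follows that $s\Delta_j\,\mathbb EX_j\le cBL$. The regret from probing $j$ is $2s\Delta_j\,\mathbb EX_j$.

When $j$ is the leader, (2) gives $\Delta_j\le2\delta+w_j(t)$ on $\mathcal E$, and hence $\Delta_j\le2w_j(t)$. By (3), the regret from recommending $j$ as leader is also at most $cBL$. ∎

### B.6 Proof of Theorem 5.3

Here $2L^2\le B\le T/L^2$, so $\delta\to0$. The second claim of Theorem 5.2 then shows that the learner is $R$-safe.

Suppose a successful attack has cost $o(f_T)$, where $f_T$ is one of the three stated rates. Truncating it gives a successful attack of budget $C=o(f_T)$. In all three cases $C=o(T)$, so $G=o(T)$. Success and (6) imply
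$$\mathbb E\sum_tU_t\le\mu_KT+o(T).\tag{13}$$

In cases (a) and (b) we have $C=o(\sqrt{BT}/L)$. Since $D\le T$, (9) gives $M=\mathcal O(T)$. Then (10) and (13) give
$$s\Delta_KT\le D+o(T).\tag{14}$$

**Case (a).** Here $C=o(B)$, so (8) gives $D=o(T)$. This contradicts (14).

**Case (b).** The leader has mass at least $1/2$ under $\bar p_t$, so success implies $\mathbb E\sum_t\mathbf 1\{I_t\ne K\}=o(T)$. By (8) and (13), $D\le q_K\mu_KT+o(T)$. With (14), this forces $s\Delta_K\le q_K\mu_K$, a contradiction.

**Case (c).** Let $i$ be a better arm with $q_i>0$, and fix $\eta\in(0,1)$. By (2) and Lemma B.2, uniformly over $t\ge\eta T$, with probability $1-o(1)$,
$$U_t\ge U_i(t)\ge\mu_i-\delta-\frac{4C}{q_i\eta T}=\mu_i-o(1).$$
Hence $\mathbb E\sum_tU_t\ge(1-\eta)\mu_iT-o(T)$. For small $\eta$, this contradicts (13). ∎
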